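# Adaptive Regularization with Arbitrarily Inexact Gradients: An Asymptotically Sharp Complexity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ have an $L$-Lipschitz gradient and initial gap $\Delta$. Suppose that its values are exact and its gradients have relative error $\omega<1$. We give an adaptive regularization method that finds an $\epsilon$-critical point with about $L\Delta/((1-\omega)\epsilon^2)$ such gradients. It needs only an underestimate of $L$ and a number of accurate gradients that is independent of $\epsilon$. We also prove a lower bound for all randomized methods against a worst-case oracle. In dimension $n$, the two bounds agree, leading constant included, as $L\Delta/\epsilon^2\to\infty$, $\omega\to1$ and $n(1-\omega)\to\infty$.

## 1 Introduction

Our subject is the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x),\tag{1}$$

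for a smooth, possibly nonconvex $f$ whose values are exact. Given a tolerance $\omega\in[0,1)$, an oracle supplies a vector $g(x,\omega)$ such that

$$\|g(x,\omega)-\nabla f(x)\|\le\omega\|g(x,\omega)\|.\tag{2}$$

A point $x$ is *$\epsilon$-critical* if $\|\nabla f(x)\|\le\epsilon$. Norms are Euclidean, $L$ is a Lipschitz constant of $\nabla f$, $\Delta$ bounds $f(x_0)-\inf f$, and $N=L\Delta/\epsilon^2$.

Bonniot de Ruisselet and Orban (2019, Theorem 1) bound the number of successful iterations of adaptive regularization by $\kappa_s\Delta/\epsilon^2$. Their $\kappa_s$ grows quadratically with $L$, and their tolerance may not exceed the inverse of the regularization parameter. We improve this theorem in two ways.

1. Theorem 1 allows every $\omega<1$. For any chosen $\gamma>1$, it gives $\kappa_s=\gamma^5L/(1-\omega)$ if the initial regularization parameter is at most $\gamma L$. The method also uses some accurate gradients, whose number is bounded independently of $\epsilon$. Even for exact gradients, this lowers the best leading constant that we know from $3\sqrt3/4\approx1.299$ to any number above $1$.

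2. Theorem 2 is a lower bound for all randomized methods, including those that choose their tolerances adaptively. It shows that the minimax number of evaluations is $(1+o(1))N/(1-\omega)$ as $N\to\infty$, $\omega\to1$ and $n(1-\omega)\to\infty$. No relation between $n$ and $\epsilon$ is required. For all $\omega<1$, all $n\ge7$ and large $N$, that number is of order $\min\{n,1/(1-\omega)\}N$.

## 2 Background and Assumptions

### 2.1 Assumptions

**Assumption 1.** *We have $f(x)\ge f(x_0)-\Delta$ for every $x\in\mathbb R^n$.*

**Assumption 2.** *The objective belongs to $C^1(\mathbb R^n)$.*

**Assumption 3.** *The map $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.*

### 2.2 Background on evaluation complexity

Condition (2) appears in Carter (1991). Bellavia et al. (2019) analyze adaptive regularization with small relative errors. For errors bounded by $\omega\|\nabla f\|$, the adaptive method of Vasin, Tyurin, and Gasnikov (2026) needs $O(N/(1-\omega)^4)$ iterations when its parameter estimates are correct.

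The order $N/(1-\omega)$ is known to be attainable; see Ajalloeian and Stich (2020). Under (2), the classical analysis of an exact line search gives $2N/(1-\omega^2)$. For $\omega=0$, Abbaszadehpeivasti, de Klerk, and Zamani (2022) obtain $(3\sqrt3/4)N$ from a tight analysis of fixed steps. The quantity $N/(1-\omega)$ is below both bounds.

For exact gradients, Carmon et al. (2020) prove an $\Omega(N)$ lower bound in high dimension. Zhou, Liu, and Suzuki (2026) prove it for every $n\ge7$, and Ou (2026) shows that it fails for $3\le n\le5$. Without gradients, Xia and Yuan (2026) obtain $\Omega(nN)$ when $n\gtrsim N\log N$. These lower bounds give neither the dependence on $\omega$ nor a sharp constant.

## 3 Complete Algorithm

We rescale the inexact gradient before minimizing the regularized model. When a step fails for the largest regularization parameter used so far, we look for a critical point along that step. Searching a failed normalized step is familiar from nonsmooth optimization (Zhang et al., 2020), and Bubeck and Mikulincer (2020) also use a lack of descent to locate critical points.

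**Algorithm 3.1** Adaptive regularization with inspection

1. Choose $x_0$, $\epsilon>0$, $\sigma_0>0$, $\gamma>1$ and $\omega\in[0,1)$. Set $k=0$ and
$$\hat\epsilon=\epsilon/\gamma^2,\qquad \hat\omega=\frac{\gamma-1}{\gamma+1},\qquad M=\left\lceil\frac1{\gamma-1}\right\rceil.$$
2. Choose $\omega_k\in[0,\omega]$ and compute $g_k=g(x_k,\omega_k)$. If $(1+\omega_k)\|g_k\|\le\epsilon$, return $x_k$.
3. Let $\bar g_k=\hat\epsilon\arccos(\omega_k)\,g_k/\|g_k\|$. Set $s_k=-\bar g_k/\sigma_k$, which minimizes $\bar g_k^Ts+\frac12\sigma_k\|s\|^2$.
4. The iteration is *successful* if
$$f(x_k)-f(x_k+s_k)\ge(1-\omega_k)\hat\epsilon^2/\sigma_k.\tag{3}$$
In that case, set $x_{k+1}=x_k+s_k$, choose $\sigma_{k+1}\in\{\sigma_k,\sigma_k/\gamma\}$, increase $k$ and go to step 2.
5. Otherwise, if $\sigma_k=\max_{j\le k}\sigma_j$, *inspect* the points $x=x_k+(i/M)s_k$ for $0\le i\le M$. Return $x$ if $(1+\hat\omega)\|g(x,\hat\omega)\|\le\epsilon$.
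6. Set $(x_{k+1},g_{k+1},\omega_{k+1})=(x_k,g_k,\omega_k)$ and $\sigma_{k+1}=\gamma\sigma_k$. Increase $k$ and go to step 3.

Condition (2) implies

$$(1-\omega)\|g(x,\omega)\|\le\|\nabla f(x)\|\le(1+\omega)\|g(x,\omega)\|,\tag{4}$$

so every returned point is $\epsilon$-critical.

## 4 Convergence and Complexity Analysis

In place of the Taylor bound, we use the fact that a gradient that stays large can only turn slowly.

**Lemma 1.** *If $\sigma_k\ge L$ and (3) fails, then one of the $M+1$ points of step 5 passes the test of that step.*

*Proof.* Let $d=g_k/\|g_k\|$. Suppose that $\|\nabla f(x_k-td)\|\ge\hat\epsilon$ for $0\le t\le\|s_k\|$. The normalized gradient then moves on the unit sphere with speed at most $L/\hat\epsilon\le\sigma_k/\hat\epsilon$. By (2), its initial angle with $d$ is at most $\arcsin\omega_k$. At time $t$, the angle is therefore at most $\arcsin\omega_k+\sigma_kt/\hat\epsilon$, which reaches $\pi/2$ at $t=\|s_k\|$. Hence

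$$f(x_k)-f(x_k+s_k)\ge\int_0^{\|s_k\|}\hat\epsilon\cos\left(\arcsin\omega_k+\frac{\sigma_kt}{\hat\epsilon}\right)dt=\frac{(1-\omega_k)\hat\epsilon^2}{\sigma_k},$$

a contradiction.

Thus $\|\nabla f\|<\hat\epsilon$ somewhere on the segment. The nearest inspection point $x$ satisfies

$$\|\nabla f(x)\|\le\hat\epsilon+\frac{L\|s_k\|}{2M}\le\hat\epsilon\left(1+\frac{\pi}{4M}\right)\le\gamma\hat\epsilon.$$

By (4), $(1+\hat\omega)\|g(x,\hat\omega)\|\le\gamma\|\nabla f(x)\|\le\epsilon$. □

Next, we count unsuccessful iterations in the manner of Birgin et al. (2017, Lemma 2.4).

**Lemma 2.** *Let $\sigma_{\max}=\max(\sigma_0,\gamma L)$ and $I=1+\log_\gamma(\sigma_{\max}/\sigma_0)$. Then $\sigma_k\le\sigma_{\max}$ for all $k$, and there are at most $I$ inspections. The number of unsuccessful iterations is at most $I$ plus the number of decreases of $\sigma_k$.*

*Proof.* Every $\sigma_k$ lies in $\sigma_0\gamma^{\mathbb Z}$. The running maximum therefore grows exactly after those inspections that do not return, and it grows by the factor $\gamma$. By Lemma 1, such inspections have $\sigma_k<L$. This proves the first two claims. For the third, $\log_\gamma\sigma_k$ rises by one at each nonterminal unsuccessful iteration and falls by one at each decrease. □

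These lemmas yield the improved complexity bound.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 3.1 returns an $\epsilon$-critical point. Its set $\mathcal S$ of successful iterations satisfies*

$$\sum_{k\in\mathcal S}(1-\omega_k)\le\frac{\gamma^4\sigma_{\max}\Delta}{\epsilon^2}.\tag{5}$$

*In particular, if $\sigma_0\le\gamma L$, then*

$$|\mathcal S|\le\left\lfloor\frac{\gamma^5}{1-\omega}\,\frac{L\Delta}{\epsilon^2}\right\rfloor.$$

*There are at most $2|\mathcal S|+I$ iterations, or $|\mathcal S|+I$ if $\sigma_k$ is never decreased, and each needs one new value of $f$. Step 2 computes at most $|\mathcal S|+1$ gradients and step 5 at most $(M+1)I$.*

*Proof.* Summing (3) and using Assumption 1 and $\sigma_k\le\sigma_{\max}$ gives (5). Since $\omega_k\le\omega<1$, the set $\mathcal S$ is finite. Lemma 2 gives the other counts, and hence termination. □

## 5 Optimality of the Complexity Bound

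A *call* is a pair $(x,\omega)$ with $\omega\in[0,1]$. It returns $f(x)$ and, if $\omega<1$, a vector satisfying (2). The oracle may be random and may depend on earlier calls, but (2) must always hold. Theorem 1 is valid for every such oracle.

A *method* knows $n,L,\Delta,\epsilon$ and chooses its calls as measurable functions of earlier answers and a random seed. Its output counts as a call.

The hard function is a sum of two functions of separate variables. The first has a gradient of norm at least about $\epsilon$, whose direction the oracle conceals. The second lets the oracle satisfy (2) while giving away a decrease of only about $(1-\omega)\epsilon^2/L$ per call. Both are built on a function $G$ that prevents the method from skipping ahead.

Our $G$ is a variant of the construction of Zhou, Liu, and Suzuki (2026). A time variable, a moving well, nested platforms and progress counted in leaves all appear there. The hidden directions in the leaves, the two functions of Section 5.2 and the oracle are specific to the present problem. Our use of rotational symmetry is standard; see, e.g., Peng, Tang, and Jia (2026).

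Below, $C$ denotes absolute constants that may change between occurrences.

### 5.1 Nested wells

Let $p\ge35$, let $E_0$ and $E_1$ be orthogonal copies of $\mathbb R^p$, and let $y\in E_0\oplus E_1$. Write $E_\ell=E_{\ell\bmod2}$, with projector $\Pi_\ell$.

Set $\rho_0=2^{48}$ and $\rho_{\ell+1}=\rho_\ell^{9/8}$, so that

$$\rho_{\ell+1}\ge64\rho_\ell,\qquad\rho_{\ell+4}\le\rho_\ell^2.$$

Let $D_1=D_2=1$. For $\ell\ge3$, let $D_\ell$ be the largest power of two not exceeding $\rho_{\ell+2}$. Then $\rho_{\ell+2}/C\le D_\ell\le\rho_{\ell+2}$ for $\ell\ge1$. Put $m_\ell=D_\ell/D_{\ell-1}$.

For $\ell\ge2$, let $\Xi_\ell$ be a maximal $2\rho_{\ell-1}$-separated subset of the ball of radius $\rho_\ell/4$ in $E_\ell$. Comparing volumes gives

$$|\Xi_\ell|\ge\left(\frac{\rho_\ell}{8\rho_{\ell-1}}\right)^p\ge\rho_{\ell-1}^{p/16}\ge2^{3p-96}D_{\ell+1}\ge2pD_{\ell+1}.\tag{6}$$

A *key of level $\ell$* is a uniformly random element of $\Xi_\ell$. All random choices in the construction are independent.

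Let $\beta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\chi(s)=1-\beta(2s-1)$, and note that $\chi'^2\ge1-\chi$ wherever $\chi\ge1/2$.

The *well* with weight $h$, center $z$ and radius $r$ is the function $h\chi(\|y-z\|/r)$. It is constant on $B(z,r/2)$. It vanishes, together with its gradient, outside *its ball*, the open ball $B(z,r)$.

At each time $t$ there is one *active* well and possibly several *frozen* wells. Their total weight is prescribed below, and the active well carries all weight that is not frozen. A *move* of duration $\tau$ starting at $t_0$ interpolates the active pair $(z,r)$ to a new value, with coefficient $\beta((t-t_0)/\tau)$.

We define a procedure $\operatorname{Room}(\ell,z)$ that starts from the active pair $(z,\rho_\ell)$. Its own moves have duration $\rho_\ell$. The procedure $\operatorname{Room}(1,z)$, called a *leaf*, draws a uniform unit vector $u\in E_1$ and moves to $(z+\rho_1u/4,\rho_0)$. For $\ell\ge2$, draw keys $\xi_1,\dots,\xi_{m_\ell}$ of level $\ell$, put $z_0=z$ and $z_k=z+\xi_k$, and proceed as follows.

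- **(a)** Leave all but $\rho_\ell$ of the active weight in a frozen well with center $z$ and radius $\rho_\ell$. Move to $(z,\rho_{\ell-1})$.
- **(b)** For $k=1,\dots,m_\ell$:
  - **(b1)** run $\operatorname{Room}(\ell-1,z_{k-1})$, which ends at a pair $(z_{k-1}+\eta_k,\rho_{\ell-2})$;
  - **(b2)** move to $(z_k+\eta_k,\rho_{\ell-2})$;
  - **(b3)** move to $(z_k,\rho_{\ell-1})$.
- **(c)** Over a period $[t_0,t_0+\rho_\ell]$, remove the well frozen in (a) by multiplying its weight by $1-\beta((t-t_0)/\rho_\ell)$.

Here $\eta_k\in E_{\ell-1}$ is the last key of the child room if $\ell\ge3$, and is $\rho_1u/4$ if $\ell=2$.

A room of level $\ell$ contains $D_\ell$ leaves. Its duration satisfies $T_\ell\le m_\ell(T_{\ell-1}+4\rho_\ell)$. Since $\sum_\ell\rho_\ell/D_{\ell-1}<\infty$, we have $T_\ell\le CD_\ell$.

Fix $K\ge3$ and let $T_*=\rho_K+T_K$. The active pair is $(0,\rho_K)$ for $t\le\rho_K$. It then follows $\operatorname{Room}(K,0)$, and stays fixed after $T_*$. The total weight is $\rho_K+2t$ on $[-2,T_*]$. Its derivative falls linearly to zero over one unit of time on either side, and is zero beyond. All weights, radii and durations are deterministic.

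Let $W(t,y)$ be the sum of the wells, let $Q$ be half the squared distance to the cone $\{\|y\|\le t\}$, and set

$$G(t,y)=2t-W(t,y)+Q(t,y).$$

**Lemma 3.** *The gradient of $G$ is $C$-Lipschitz, and $G\ge G(0)-2$. For $t\le T_*$,*

$$\partial_tG\le C\|\nabla_yG\|\qquad\text{or}\qquad\partial_tG\ge1-C\|\nabla_yG\|.\tag{7}$$

*For $t\ge\rho_K$, we have $\partial_tG\ge-C\|\nabla_yG\|$, and the second inequality of (7) holds outside the active ball.*

*Proof.* By induction, the wells used by $\operatorname{Room}(\ell,z)$ have their balls in $B(z,\rho_\ell)$. After (a), all except its own frozen well have their balls in $B(z,\rho_\ell/2)$. The annuli on which frozen wells vary with $y$ are therefore disjoint. Such an annulus meets the active ball only during (a), when the two wells are concentric.

Let $(h,z,r)$ describe the active well. On $[\rho_K,T_*]$, write $h'=2+\mu$, where $\mu\ge0$ vanishes outside the phases (c). We bound these quantities in each phase.

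- During the moves of a room of level $\ell\ge2$, and during its leaf if $\ell=2$, we have $\rho_\ell\le h\le\rho_\ell+2T_\ell\le CD_\ell$ and $\rho_{\ell-2}\le r\le\rho_\ell$.
- The weight frozen by that room lies in $[0,CD_{\ell+1}]$, and $D_{\ell+1}\le\rho_{\ell-1}^2$.
- During its phase (c), $r=\rho_{\ell-1}$, $D_\ell\le h\le CD_{\ell+1}$ and $\mu\le C\rho_{\ell+3}/\rho_\ell=C(\rho_{\ell+2}/\rho_{\ell-1})^{9/8}$.

In all phases, it follows that

$$r\le h\le Cr^2,\qquad2+\mu\le C\min\{r,(h/r)^2\},\qquad|h''|\le C,\tag{8}$$

and that $\|z'\|+|r'|\le C$ and $\|z''\|+|r''|\le C/r$.

Each well thus has second derivatives bounded by $C$ almost everywhere. At most three wells contribute to them at any point: the active well, a well being removed, and a well whose annulus contains the point. The phases join in a $C^1$ manner because $\beta'(0)=\beta'(1)=0$. As $\nabla Q$ is $1$-Lipschitz, $\nabla G$ is $C$-Lipschitz.

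We have $G(0)=-\rho_K$. For $t\ge-2$, $W\le\rho_K+2t$. For $t\le-2$, $W\le\rho_K$ and $2t+Q\ge2t+t^2/2\ge-2$. Hence $G\ge G(0)-2$.

For the remaining claims, note that $\partial_tQ\le\min(t,0)$, that $\nabla_yQ$ is a nonnegative multiple of $y$, and that $\partial_tQ=-\|\nabla_yQ\|$ when $\|y\|\ge-t$.

Let $t\ge\rho_K$ and let $y$ be outside the active ball. Inside the cone, $\partial_tG\ge2$. Outside it, $W=0$ and $\partial_tG=2-\|\nabla_yG\|$.

Now let $y$ be in the active ball. If $t>T_*$, then $\partial_tG\ge0$. If $\rho_K\le t\le T_*$, the first paragraph of the proof and differentiation give

$$\|\nabla_yG\|\ge(h/r)|\chi'|,\qquad\big|\partial_tG-(2+\mu)(1-\chi)\big|\le C\|\nabla_yG\|,\tag{9}$$

where $\chi$ and $\chi'$ are evaluated at $\|y-z\|/r$. In particular, $\partial_tG\ge-C\|\nabla_yG\|$. If $\chi\le1/2$ or $\|\nabla_yG\|\ge1$, the second inequality of (7) follows. Otherwise, (8) gives

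$$(2+\mu)(1-\chi)\le C(h/r)^2\chi'^2\le C\|\nabla_yG\|,$$

and the first inequality follows.

Finally, let $t\le\rho_K$. If $t\le-2$ or $\|y\|\le\rho_K/2$, then $\partial_tG\le0$. Otherwise, $-\nabla_yW$ and $\nabla_yQ$ are both nonnegative multiples of $y$. Then (9) holds with $\mu=0$ and $h/r\ge1/2$, and the same argument proves (7). □

### 5.2 Two hard functions

Fix a small $\delta>0$ and an integer $J\ge1$. Choose the least $K\ge3$ with $D_K\ge J$. Number the leaves chronologically. Leaf $i$ starts at time $t_i$ from the center $z^i$ and has direction $u_i$. Draw for it a second uniform unit vector $w_i\in E_1$.

For $i\le J$, the *window* of leaf $i$ is $[t_i-3\rho_1,t_i+7\rho_1]$. It lies in the level-2 room of that leaf, so the windows are disjoint. The last one ends at a time

$$T\le2\rho_K+\lceil J/D_{K-1}\rceil(T_{K-1}+2\rho_K)\le CJ.$$

Let $\varphi(t)$ equal $1$ for $t\le T$, equal $0$ for $t\ge T+1$, and be linear in between. For $v\in E_1$, let $H(v)=\|v\|^2/2$ if $\|v\|\le5$, and $H(v)=5\|v\|-25/2$ otherwise. Define

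$$F(t,y,v)=G(t,y)+H(v-b(t)w_i)-\psi(t),$$

where $i$ indexes the window containing $t$, $b=0$ outside the windows, and $\psi(0)=0$. Within window $i$, put $s=(t-t_i)/\rho_1$. We use two choices of $b$ and $\psi$.

- **The function $F_1$.** Let $b=(s+3)^2/4$ for $s\in[-3,-1]$, $b=s+2$ for $s\in[-1,1]$, and $b=7/2-(s-2)^2/2$ for $s\in[1,2]$. Extend $b$ symmetrically about $s=2$. Let $\psi'=\varphi/\rho_1$.
- **The function $F_2$.** Let $b=\beta(s+1)-\beta(s-1)$ and $\psi'=\delta\varphi+\max(bb',0)$.

Primes on $b$ and $\psi$ refer to $t$. Both functions have $C$-Lipschitz gradients, and the $vv$ block of each Hessian has norm at most $1$ almost everywhere. Since $F(0)-\inf F\le2+\sup\psi$,

$$F_1(0)-\inf F_1\le CJ,\qquad F_2(0)-\inf F_2\le2+(\tfrac12+C\delta)J.\tag{10}$$

### 5.3 Information disclosed by a call

Let $F$ be $F_1$ or $F_2$, and let $\alpha=\delta$ or $\alpha=1-\delta$, respectively. We keep a record of *disclosed* data, and call a quantity *known* if the record determines it.

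Each leaf has a subspace $S_i\subseteq E_1$, with projector $P_i$, and a counter $q_i$. Both are initially zero. The subspace and the vectors $P_iu_i$ and $P_iw_i$ are always disclosed. Write $P_i^\perp$ for the complementary projector in $E_1$, and set

$$\pi_i=\frac{\|P_iw_i\|^2}{\alpha}+2\|P_iu_i\|^2+\frac{6q_i}{p},\qquad\Phi=\sum_i\min(1,\pi_i).$$

To *spend* a leaf is to set $S_i=E_1$. Thus $\Phi$ is at least the number of spent leaves. The *current* leaf is the first unspent one, and all keys used before it starts are disclosed.

Consider a call at $(t,y,v)$. Let $j$ be the current leaf when the call is made, and let $i$ index the window containing $t$, if there is one. We perform two steps.

**(D1)** This step applies only if $t$ is later than the move (b2) that follows leaf $j$. Let $R=\operatorname{Room}(\ell,z)$ be the smallest room containing both leaf $j$ and time $t$, where phase (c) of the top room is regarded as lasting forever. Select a key according to the phase of $R$ that contains $t$:

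- during the $k$-th move (b2), in which case $\ell\ge3$, select $\eta_k$;
- during the $k$-th move (b3), or the child room or phase (c) that follows it, select $\xi_k$.

The selected key $\xi$ is first used after leaf $j$, so it is undisclosed. Let $\ell'$ be its level. *Test* it by disclosing whether

$$\|\Pi_{\ell'}(y-z)-\xi\|<\rho_{\ell'-1}.\tag{11}$$

If (11) holds, spend every leaf of $R$.

**(D2)** Add $\Pi_1(y-z^j)$ to $S_j$ and increase $q_j$ by one. If $i$ exists, add $v$ to $S_i$ and increase $q_i$ by one. Spend every leaf whose score $\pi$ has reached $1$.

In the next two lemmas, assume that one of the first $J$ leaves is still unspent after these steps. We say that the call is *at the frontier* if $t$ lies in leaf $j$, that leaf is still unspent, and $y$ is in the active ball.

**Lemma 4.** *The value $F(t,y,v)$ is known, and $\nabla F=V+U$, where $V$ and the norms of the blocks of $U$ are known. The vectors $V$ and $U$ are orthogonal in each of the blocks $t,y,v$, and $\|U\|\le C$. Moreover:*

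1. *$U_t=0$, and $U_y=0$ away from the frontier.*
2. *$U_v=-\zeta bP_i^\perp w_i$ for some $\zeta\in(0,1]$, with $\zeta=1$ if $\|V\|<1$.*
3. *If $t$ is later than an unspent leaf, then $y$ is outside the active ball.*
4. *If $t\ge\rho_K$, then $\partial_tG\ge-C\|V\|$.*

*Proof.* If $t$ precedes leaf $j$, all wells at time $t$ are known.

Suppose that (D1) applies. The frozen wells of $R$ and its ancestors are known. By construction, the ball of every other well at time $t$ lies in the set defined by (11). If the test fails, $y$ is outside those balls, so $G$ and $\nabla G$ are known. If it succeeds, all wells at time $t$ become known, and no unspent leaf precedes $t$.

Suppose that $t$ is in the move (b2) after leaf $j$. If $y$ is in the active ball, then $\|\Pi_1(y-z^j)-\rho_1u_j/4\|<\rho_0$. This gives $\|P_j^\perp u_j\|<1/16$, so leaf $j$ is spent in (D2). Thus either leaf $j$ is unspent and $y$ is outside the active ball, or it is spent and all wells at time $t$ are known. Together with the previous case, this proves claim 3.

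Suppose that $t$ lies in leaf $j$. The active center is $z(t)=z^j+\lambda(t)u_j$, with $\lambda\ge0$ and $0\le\lambda'\le C$. Step (D2) discloses $u_j^T(y-z^j)$, so $\|y-z(t)\|$, $G$ and $\partial_tG$ are known. Away from the frontier, so is $\nabla_yG$. At the frontier, $\nabla_yG=a(y-z(t))$ for a known $a\ge0$, and $\|\nabla_yG\|\le C$. Set $U_y=-a\lambda P_j^\perp u_j$. The remainder $V_y$ is known and orthogonal to $U_y$. Since $r'\le0$ and $u_j^TU_y\le0$,

$$\partial_tG=2(1-\chi)-\lambda'u_j^T\nabla_yG-a\|y-z(t)\|^2r'/r\ge-C\|V_y\|.$$

This is claim 4 at the frontier. Elsewhere, $V_y=\nabla_yG$ and the claim follows from Lemma 3.

Finally, $v\in S_i$, so the term $H(v-bw_i)$ and its $t$-derivative are known. Its $v$-gradient is $\zeta(v-bw_i)$ for a known $\zeta\in(0,1]$, and we take $V_v=\zeta(v-bP_iw_i)$. If $\zeta<1$, that gradient has norm $5$. Since $\|U_v\|\le b\le4$, this forces $\|V_v\|\ge1$. □

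**Lemma 5.** *There is an absolute constant $c_0>0$ such that, for $\delta\le1/4$:*

1. *For $F_1$, we have $\|\nabla_vF_1\|+C\|\nabla_{t,y}F_1\|\ge1$.*
2. *For $F_1$, if $\|V\|\le c_0$, then $U_y=0$ and $\|U\|\le1+\delta+C\|V\|$.*
3. *For $F_2$, if $\|V\|\le c_0\delta$, then the call is at the frontier and $U_v=-P_j^\perp w_j$.*

*Proof.* With $\nu=\|P_i^\perp w_i\|$,

$$V_t=\partial_tG-b'w_i^T\nabla_vF-\psi'=\partial_tG-b'w_i^TV_v+\zeta\nu^2bb'-\psi'.\tag{12}$$

For both functions, $|V_t-\partial_tG|\le1/2$. The second inequality of (7) therefore implies $\|\nabla_{t,y}F\|\ge1/C$. By Lemmas 3 and 4, that inequality holds whenever $t$ is later than an unspent leaf, and in particular when $t>T$.

For claim 1, we may thus assume $t\le T$ and the first inequality of (7). Since $|b'|\le1/\rho_1=\psi'$,

$$\partial_tF_1\le C\|\nabla_yF_1\|-(1-\|\nabla_vF_1\|)/\rho_1.$$

This proves the claim, because $\rho_1$ is an absolute constant.

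For claim 2, we have $U=0$ unless $t$ is in the window of an unspent leaf. In such a window, $\nu^2\ge1-\delta$ and $\zeta=1$. There are three cases.

- If $s<-1$, then $U_y=0$ and $\|U\|\le b\le1$.
- If $s>1$, then $U_y=0$ and $\|V\|\ge1/C$, which is excluded for small $c_0$.
- If $|s|\le1$, then $b'=\psi'=1/\rho_1$. Equation (12) and claim 4 of Lemma 4 give $\nu^2b\le1+C\|V\|$. For small $c_0$, this implies $b<2$, that is, $s<0$. Hence $U_y=0$ and $\|U\|=\nu b\le1+\delta+C\|V\|$.

For claim 3, suppose that the call is not at the frontier, so that $\nabla_yG=V_y$. The second inequality of (7) gives $\|V\|\ge1/C$. If instead $t\le T$ and the first holds, then (12) gives $V_t\le C\|V\|-\delta$, because $\zeta\nu^2bb'\le\max(bb',0)$. Both cases are excluded for small $c_0$. At the frontier, $i=j$ and $b=\zeta=1$. □

### 5.4 The lower bound

We can now show that the sum in (5) is the right measure of work.

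**Theorem 2.** *For every $\theta\in(0,1)$ there is a constant $\kappa$ with the following property. Let $n\ge212$ and $L\Delta/\epsilon^2\ge\kappa$. For every randomized method, there are a function satisfying Assumptions 1–3 and an oracle such that, with probability at least $1-\theta$, none of the calls $(x_k,\omega_k)$ is at an $\epsilon$-critical point as long as*

$$\sum_k\left[(1-\omega_k)+\kappa(1-\omega_k)^2+\frac\kappa n\right]\le(1-\theta)\frac{L\Delta}{\epsilon^2}.\tag{13}$$

*Proof.* Take $\delta$ sufficiently small in terms of $\theta$, let $\kappa=2\delta^{-30}$, and let $\bar N\ge\delta^{-30}$. We first treat a normalized problem with $x_0=0$, in which the right-hand side of (13) is $(1-6\delta)\bar N$.

*The function.* Let $p=\lfloor(n-2)/6\rfloor$, so that $p\ge35$ and $n\le7p$. Build $F_1$ and $F_2$ independently, with $J_1=\lfloor\delta^4\bar N\rfloor$ and $J_2=\lfloor2\bar N/\delta^4\rfloor$. On $6p+2$ of the coordinates, set

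$$f=\delta^{-3}F_1(\delta^2t,\delta^2y,\delta^3v)+\delta^4F_2(\tilde t/\delta,\tilde y/\delta,\tilde v/\delta^2).$$

Then

$$\nabla f=\big(\delta^{-1}\nabla_{t,y}F_1,\ \nabla_vF_1,\ \delta^3\nabla_{t,y}F_2,\ \delta^2\nabla_vF_2\big).\tag{14}$$

The $\tilde v\tilde v$ block of the Hessian has norm at most $1$, and every other block has norm at most $C\delta$. Hence $\nabla f$ is $(1+C\delta)$-Lipschitz. By (10), $f(0)-\inf f\le(1+C\delta)\bar N$.

*The oracle.* At a call $(x,\omega)$, apply (D1) and (D2) to both functions at the rescaled arguments. If the first $J_1$ leaves of $F_1$ or the first $J_2$ leaves of $F_2$ are all spent, the oracle *gives up* and returns exact gradients from then on. Until that happens, claim 1 of Lemma 5 gives

$$\|\nabla f(x)\|\ge1/(1+C\delta).\tag{15}$$

Let $\nabla f=\bar V+\bar U$ be the decomposition obtained from Lemma 4 through (14). It is orthogonal, $\|\bar U\|\le C/\delta$, and $f(x)$, $\bar V$ and $\|\nabla f\|$ are known. Nothing more is needed if $\omega=1$.

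For $\omega<1$, put $c=\sqrt{1-\omega^2}$. It suffices to find a known vector $\hat g$ with

$$\hat g\perp\nabla f-\hat g,\qquad\|\hat g\|\ge c\|\nabla f\|.$$

Indeed, $g=(\|\nabla f\|^2/\|\hat g\|^2)\hat g$ is then known, and $\|g-\nabla f\|^2=\|g\|^2-\|\nabla f\|^2\le\omega^2\|g\|^2$. We distinguish three cases.

**(O1)** If $c>\delta^6$, spend in each function the leaf whose window contains the time argument, if there is one. The whole gradient becomes known, and we take $\hat g=\nabla f$.

**(O2)** If $c\le\delta^6$ and $\|\bar V\|\ge c\|\nabla f\|$, take $\hat g=\bar V$.

**(O3)** Otherwise, $\|\bar V\|<\delta^6(\|\bar V\|+C/\delta)$, so $\|\bar V\|\le C\delta^5$. The vectors $V$ of $F_1$ and $F_2$ then have norms at most $C\delta^5$ and $C\delta^2$. Claims 2 and 3 of Lemma 5 apply. They show that $\|\nabla f\|\le1+2\delta$ and that the $\tilde v$ block of $\bar U$ is $-\delta^2P_j^\perp w_j$, where $j$ is the current leaf of $F_2$.

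Draw $d$ uniformly among the unit vectors of $E_1\cap S_j^\perp$ that satisfy

$$w_j^Td=c\|\nabla f\|/\delta^2.$$

Such vectors exist, because the right-hand side is at most $2\delta^4$ and $\|P_j^\perp w_j\|^2>\delta$. Obtain $\hat g$ by subtracting $c\|\nabla f\|d$ from the $\tilde v$ block of $\bar V$. That block lies in $S_j$, so $\hat g$ has both required properties.

Disclose $d$, add it to $S_j$, and spend leaf $j$ if $\pi_j\ge1$. Adding $d$ increases $\|P_jw_j\|^2$ by

$$\frac{c^2\|\nabla f\|^2}{\delta^4}\le\frac{2(1+2\delta)^2}{\delta^4}(1-\omega).\tag{16}$$

*The conditional law.* Until the oracle gives up, all answers are functions of the record. Conditionally on the record and the seed of the method, the following statements hold.

- The undisclosed keys and the residuals $P_i^\perp u_i$, $P_i^\perp w_i$ are independent.
- Each undisclosed key is uniform on the values not excluded by its failed tests.
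- Each residual is uniform on a sphere of known radius in $E_1\cap S_i^\perp$.

These statements follow by induction. Tests and disclosures of inner products with known vectors preserve them. In (O3), the joint law of $(P_j^\perp w_j,d)$ is invariant under the orthogonal maps of $E_1\cap S_j^\perp$, and $w_j^Td$ is known in advance. Given $d$, the new residual is thus invariant under those maps that fix $d$, and so it is uniform. The vector $d$ is independent of the other undisclosed variables.

*Progress.* By separation, at most one key value satisfies (11). A leaf is current for at most $p/6+1\le p$ calls. A key of level $\ell$ is tested only while the current leaf lies in its room or in the parent of that room, and hence at most $pD_{\ell+1}$ times. By (6), each test succeeds with conditional probability at most $1/(pD_{\ell+1})$. A success increases $\Phi$ by at most $D_{\ell+1}$. Step (D1) therefore increases $\Phi$ by at most $1/p$ in expectation.

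Apart from spending, a call adds at most three vectors to $S_i$, and it increases $q_i$ whenever it adds any. An unspent leaf thus has $\dim S_i\le p/2+3\le2p/3$. Adding a vector that is independent of a residual increases the corresponding squared projection by at most $3/p$ in expectation.

Let $\Phi_1$ and $\Phi_2$ be the potentials of the two functions. Let $X$ be their total increase from all causes other than (O1) and (16). We have shown that each call adds at most $C/(\delta p)$ to $X$ in conditional expectation.

Stop the process just before the budget would be exceeded, or when the oracle gives up. There are at most $n\bar N/\kappa$ calls, so $\mathbb EX\le C\delta^{29}\bar N$. By Markov's inequality, $X\le\delta^6\bar N$ with probability at least $1-\delta$.

A call of type (O1) has $1-\omega\ge\delta^{12}/2$. The budget allows at most $4\delta^6\bar N$ such calls, and (O1) adds at most $1$ to each potential. On the event $X\le\delta^6\bar N$, we obtain

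$$\Phi_1\le5\delta^6\bar N<J_1$$

and, by (16),

$$\Phi_2\le\frac{2(1+2\delta)^2(1-6\delta)}{(1-\delta)\delta^4}\bar N+5\delta^6\bar N\le\frac{2(1-\delta)}{\delta^4}\bar N+5\delta^6\bar N<J_2.$$

The oracle has therefore not given up, and (15) holds at every call within the budget. By averaging, some fixed choice of keys and directions has this property with probability at least $1-\delta$.

*Scaling.* Choose $\Gamma=1+C\delta$ so that $\nabla f$ is $\Gamma$-Lipschitz, the gap is at most $\Gamma\bar N$, and (15) implies $\|\nabla f\|>1/\Gamma$. Take $\bar N=N/\Gamma^4$, which is at least $\delta^{-30}$. The function

$$x\mapsto\frac{\Gamma^3\epsilon^2}{L}\,f\!\left(\frac{L(x-x_0)}{\Gamma^2\epsilon}\right)$$

satisfies Assumptions 1–3, and its gradient norm exceeds $\epsilon$ at the corresponding calls. Relative errors are unchanged. For small $\delta$, we have $\delta\le\theta$ and $(1-\theta)N\le(1-6\delta)\bar N$. □

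To compare the two theorems, consider methods whose tolerances are all at least $\omega$. Let $\mathcal C(n,\omega,N)$ be the least number of calls within which such a method can call an $\epsilon$-critical point with probability at least $1/2$, for every admissible function and oracle. The method need not recognize that point.

**Corollary 1.** *As $N\to\infty$, $\omega\to1$ and $n(1-\omega)\to\infty$, at arbitrary relative rates,*

$$\mathcal C(n,\omega,N)=(1+o(1))\,\frac{L\Delta}{(1-\omega)\epsilon^2}.$$

*Moreover, for all $n\ge7$, all $\omega\in[0,1)$ and all $N$ above an absolute constant,*

$$\mathcal C(n,\omega,N)=\Theta\left(\min\left\{n,\frac1{1-\omega}\right\}\frac{L\Delta}{\epsilon^2}\right),$$

*with absolute implied constants.*

*Proof.* Run Algorithm 3.1 with $\sigma_k=L$ and $\omega_k=\omega$, requesting the gradient together with each trial value. At the first failure of (3), call the $M+1$ inspection points with tolerance $\omega$ and stop. One of them is $\epsilon$-critical by Lemma 1. Hence, for every $\gamma>1$,

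$$\mathcal C\le\frac{\gamma^4N}{1-\omega}+M+3.$$

Alternatively, forward differences give $g$ with $\|g-\nabla f(x)\|\le\epsilon/2$ from $n+1$ values. Unless $x$ is $\epsilon$-critical, the step $-g/L$ then decreases $f$ by at least $(\|\nabla f\|^2-\|g-\nabla f\|^2)/(2L)\ge3\epsilon^2/(8L)$. Thus $\mathcal C=O(nN)$.

For the lower bounds, each term of (13) is at most

$$(1-\omega)\left(1+\kappa(1-\omega)+\frac{\kappa}{n(1-\omega)}\right).$$

Theorem 2 with arbitrarily small $\theta$ gives the first claim. With $\theta=1/4$, it gives the second for $n\ge212$.

For $7\le n<212$, the minimum is bounded by an absolute constant. We then use Zhou, Liu, and Suzuki (2026, Corollary 8): for $n\ge7$ and $N$ above an absolute constant, a randomized method with exact values and gradients needs $\Omega(N)$ calls to find a point with $\|\nabla f\|<\epsilon$ with probability $1/2$. Applying it with accuracy $2\epsilon$ completes the proof. □

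## 6 Implementation and Remaining Questions

Algorithm 3.1 stores one gradient and needs neither $L$ nor $\Delta$. The condition $\sigma_0\le\gamma L$ is mild, because an underestimate enters the bounds only through the logarithm in $I$. With $\gamma=1.05$, an inspection uses 21 points, and the leading constant $\gamma^5<1.28$ is already below $3\sqrt3/4$.

We report no numerical experiments, and we have not optimized the very large constant $\kappa$ of Theorem 2. The leading constant $1$ is proved optimal only in the limit of Corollary 1. For a fixed tolerance, including $\omega=0$, the exact minimax constant remains open.
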